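# UNDECIDABILITY OF MULTILINEAR INEQUALITIES OF FKG-TYPE

Claude

*Autonomous unpublished manuscript*

Let $\mu$ be an MTP$_2$ probability measure on a finite distributive lattice, and let $f_1,\dots,f_m$ be nonnegative increasing functions. The FKG inequality and its higher-order analogs proposed by Richards and by Sahi all have the form

$$\sum_{\pi}c_\pi\prod_{B\in\pi}\mathbb E\Big(\prod_{i\in B}f_i\Big)\ge 0,$$

where $\pi$ runs over the set partitions of $\{1,\dots,m\}$. We prove that there is a fixed $m$ for which no algorithm can decide, from the integers $c_\pi$, whether such an inequality holds for all lattices, measures and functions. The coefficients are not required to be symmetric in the functions. The result is unchanged if only uniform measures on Boolean lattices are allowed.

In the course of the proof we show that every polynomial inequality for increasing events on Boolean lattices, even one with independence hypotheses, is equivalent to a single inequality of the above form. It also follows that, for large $m$, the joint laws of $m$ increasing events do not form a semialgebraic set.

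**1. Introduction.** The inequality of Fortuin, Kasteleyn and Ginibre (1971) is a basic tool wherever probability meets a partial order. Statisticians use it to study positive dependence and the power of multivariate tests [Karlin and Rinott (1980)]. Much of percolation theory rests on it [Grimmett (1999)], as do many results on finite posets [Graham (1983)]. It is therefore natural to ask which other inequalities follow from the same hypotheses.

Let $L$ be a finite distributive lattice. A probability measure $\mu$ on $L$ is MTP$_2$ if $\mu(x\vee y)\mu(x\wedge y)\ge\mu(x)\mu(y)$ for all $x,y$. For such a measure and increasing $f_1,f_2$, the FKG inequality asserts that

$$\mathbb E(f_1f_2)-\mathbb E(f_1)\mathbb E(f_2)\ge0. \tag{1.1}$$

Richards (2004) began the search for analogs with more functions. For nonnegative increasing $f_1,f_2,f_3$ he stated that

$$2\mathbb E(f_1f_2f_3)-\mathbb E(f_1f_2)\mathbb E(f_3)-\mathbb E(f_1f_3)\mathbb E(f_2)-\mathbb E(f_2f_3)\mathbb E(f_1)+\mathbb E(f_1)\mathbb E(f_2)\mathbb E(f_3)\ge0. \tag{1.2}$$

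He conjectured that similar inequalities exist in every order, and in his Remark 2.4 he proposed a mechanical test for candidates. Sahi (2008) conjectured an explicit inequality of each order. Richards's proofs have gaps, and (1.2) is, to our knowledge, still open. Lieb and Sahi (2022) proved all of Sahi's inequalities on the unit square. Kahn (2022) and Gladkov (2023) showed that increasing events obey constraints that do not follow from positive association.

We consider the totality of such inequalities. A *form of order $m$* is an expression

$$\mathcal P(f_1,\dots,f_m)=\sum_{\pi}c_\pi\prod_{B\in\pi}\mathbb E\Big(\prod_{i\in B}f_i\Big),$$

summed over the set partitions of $[m]=\{1,\dots,m\}$. It is *valid* if it is nonnegative for every finite distributive lattice, every MTP$_2$ probability measure and all nonnegative increasing $f_1,\dots,f_m$. Our main result is the following.

THEOREM 1.1. *Let $\mathcal H$ be a recursively enumerable set of positive integers. There exist $m$ and polynomials $c_\pi\in\mathbb Z[t]$, with $\sum_\pi c_\pi=0$, such that for each positive integer $t$ the form of order $m$ with coefficients $c_\pi(t)$ is valid if and only if $t\notin\mathcal H$.*

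Taking $\mathcal H$ nonrecursive gives the result in the title.

COROLLARY 1.2. *There is an $m$ such that no algorithm decides whether a given form of order $m$ with integer coefficients is valid.*

Theorem 1.1 rests on a second result, which says that forms are far more expressive than they appear. By a *cube* we mean $\{-1,1\}^d$ with the uniform measure. Let $\mathcal I$ be a set of two-element subsets of $[k]$. A tuple $A_1,\dots,A_k$ of increasing events in a cube is *admissible* if $A_a$ and $A_b$ depend on disjoint sets of coordinates whenever $\{a,b\}\in\mathcal I$. We consider polynomials $G$ in the variables

$$q_R=\mathbb P\Big(\bigcap_{a\in R}A_a\Big),\qquad\varnothing\ne R\subseteq[k],$$

and write $\|G\|$ for the sum of the absolute values of the coefficients.

THEOREM 1.3. *Fix $k$, $\mathcal I$ and $e$. There exist an order $m$, an integer form $\mathcal K$ of order $m$, and a linear map $G\mapsto\mathcal L_G$ from integer polynomials of degree at most $e$ to integer forms of order $m$, with the following property. If $b>0$ and $b\ge\|G\|$, then $\mathcal L_G+b\mathcal K$ is valid if and only if $G\ge0$ for every admissible tuple.*

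The closest published results concern other families of inequalities. Hatami and Norine (2011) proved undecidability for linear inequalities in graph homomorphism densities. Analogs are known for weighted graphs [Blekherman, Raymond and Wei (2022)], trace polynomials [Acevedo, Blekherman, Debus and Riener (2023)] and symmetric functions [Debus and Schabert (2026)]. From these works we take the plan of finding an inequality whose extremal cases are indexed by the integers, and then invoking Hilbert's tenth problem.

Two difficulties are particular to our setting. First, probabilities of finitely many events depend linearly on the law of each independent coordinate, so the power sums that usually produce integrality are not directly available. Second, a form uses each function exactly once in each term. It cannot repeat a function, bound it from above, or state a hypothesis about it.

Section 2 reduces the problem to cubes. In Section 3 we use duplicate variables to force a parameter of 28 increasing events to be nearly an integer, and we deduce Theorem 1.1 from Theorem 1.3. Section 4 constructs the forms of Theorem 1.3, and Section 5 proves the estimate on which their validity depends. Section 6 gives applications, and Section 7 records what is left open.

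**2. Finite distributive lattices.** We shall work only on cubes, as the following lemma permits.

LEMMA 2.1. *A form is valid if and only if it is nonnegative for all strictly positive increasing functions on all cubes. The same is true with indicators of increasing events in place of strictly positive functions.*

PROOF. Embed $L$ as a sublattice of $\{0,1\}^n$ and extend $\mu$ by zero; the extension is MTP$_2$. Extend $f_i$ by $f_i(x)=\max\{f_i(y):y\in L,\ y\le x\}$, with $\max\varnothing=0$.

Every MTP$_2$ probability measure on $\{0,1\}^n$ is the law of an increasing function of finitely many independent Bernoulli variables [Kahn (2022), footnote 1; Gladkov (2023), Proposition 3.1]. By continuity we may take their parameters to be dyadic. Each of these variables is then an increasing function of uniform bits.

Finally, a nonnegative increasing function is both a limit of strictly positive ones and a nonnegative combination of increasing indicators. □

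On a cube, (1.1) is the inequality of Harris (1960). Let $X^\pm$ be the restrictions of $X$ to $x_l=\pm1$, and put $\partial_lX=(X^+-X^-)/2$, so that $\mathbb E(\partial_lX)=\mathbb E(x_lX)$. We need three standard facts about increasing $X,Y$.

If $X'$ is the average of $X$ over the coordinates in a set $I$, then averaging one coordinate at a time gives

$$\mathbb E|X-X'|\le\sum_{l\in I}\mathbb E(x_lX). \tag{2.1}$$

Harris's inequality, applied conditionally on $x_l$, gives

$$\mathrm{Cov}(X,Y)\ge\mathbb E(x_lX)\,\mathbb E(x_lY). \tag{2.2}$$

If $x,x'$ are independent and $\rho\in[-1,1]^d$, then

$$\mathbb E\Big[X(x)Y(x')\prod_l(1+\rho_lx_lx_l')\Big]\le\mathbb E(XY). \tag{2.3}$$

Indeed, equality holds when all $\rho_l=1$, and the derivative in $\rho_l$ is an average of $\partial_lX(x)\,\partial_lY(x')\ge0$.

**3. Duplicate variables.** A *pattern* is an array $c=(c_{ij})$, with $i\ne j$ in $\{1,2,3\}$, such that $c_{ij}=\operatorname{sgn}(s_i-s_j)$ for some real $s_1,s_2,s_3$. There are 13 patterns. We consider 28 increasing events in a cube:

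$$U_i,\ V_i\quad(i=1,2,3),\qquad E_{ij}^\sigma=E_{ji}^{-\sigma}\quad(i\ne j,\ \sigma\in\{-1,0,1\}),\qquad W_c\quad(c\text{ a pattern}).$$

Here admissibility means that $U_3,V_3$ share no coordinate with any of $U_1,V_1,U_2,V_2,E_{12}^\sigma$, and likewise after cyclic permutation of the indices.

EXAMPLE 3.1. Take three rows of sites, each numbered $1,\dots,z$. Occupy the sites independently with probability $\varepsilon$, a negative power of 2. Let $U_i$ and $V_i$ be the events that row $i$ has at least one and at least two occupied sites, respectively. Let $E_{ij}^\sigma$ be the event that rows $i,j$ contain occupied sites $s_i,s_j$ with $\operatorname{sgn}(s_i-s_j)=\sigma$. Let $W_c$ be the event that the three rows contain occupied sites $s_1,s_2,s_3$ with pattern $c$.

For a general admissible tuple put $L_i=U_i\setminus V_i$, and suppose that each $\mathbb P(L_i)>0$. Let $\nu$ be the measure conditioned on $L_1\cap L_2\cap L_3$. Let $Z_c$ be the event that $W_c$ occurs and that, for each $i\ne j$, the event $E_{ij}^\sigma$ occurs precisely when $\sigma=c_{ij}$. The $Z_c$ are disjoint. Define

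$$\operatorname{av}(\varphi)=\sum_c\nu(Z_c)\varphi(c),\qquad\beta=1-\operatorname{av}(1),\qquad h=\operatorname{av}(1-c_{31}^2).$$

For arrays with entries in $\{-1,0,1\}$, let $\chi(c)$ be the indicator of $c_{13}=c_{23}=0$, and put

$$\Phi(c,c')=(c_{13}-c'_{13})(c_{23}-c'_{23})-(\chi(c)-\chi(c'))^2 .$$

If $c,c'$ are patterns with $c_{12}=c'_{12}$, then $\Phi(c,c')\ge0$. Indeed, when $c_{12}\neq0$, $\chi$ vanishes and the possible pairs $(c_{13},c_{23})$ form a chain. When $c_{12}=0$, the first product equals $(c_{13}-c_{13}')^2$, which is at least 1 if $\chi(c)\ne\chi(c')$.

Set

$$\begin{aligned}Q_3={}&\frac12\sum_{c_{12}=c'_{12}}\Phi(c,c')\,\frac{\mathbb P(W_c\cap W_{c'}\cap L_1\cap L_2)}{\mathbb P(L_1)\mathbb P(L_2)\mathbb P(L_3)^2}\\&-\operatorname{av}(c_{13}c_{23})+\operatorname{av}(c_{13})\operatorname{av}(c_{23})+(1-2h)\operatorname{av}(\chi)+h^2\operatorname{av}(1-c_{12}^2),\end{aligned}$$

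where the sum is over pairs of patterns. Define $Q_1,Q_2$ by cyclic permutation of the indices, keeping the same $h$.

PROPOSITION 3.2. *There is an integer $C_0$ such that $Q=Q_1+Q_2+Q_3+C_0\beta$ has the following properties. For every admissible tuple with $h>0$ and all $\mathbb P(L_i)>0$, we have $Q\ge0$ and*

$$\operatorname{dist}(1/h,\mathbb Z)\le48\,h^{-5}Q^{1/2}.$$

*In Example 3.1, $h=1/z$, and $Q\to0$ as $\varepsilon\to0$.*

PROOF. Write a point of the cube as $(x_0,x_1,x_2,x_3)$, where $x_i$ collects the coordinates on which $U_i$ or $V_i$ depends, and $x_0$ collects the rest. These four components are independent under $\nu$, and $x_0$ is uniform. The event $E_{ij}^\sigma$ depends only on $(x_0,x_i,x_j)$.

We first remove the dependence on $x_0$. Fix $x_i,x_j$. Let $r_\sigma$ be the probability that $E_{ij}^\sigma$ is the only one of $E_{ij}^{-1},E_{ij}^0,E_{ij}^1$ to occur, and put $r=1-\sum_\sigma r_\sigma$. Harris's inequality in $x_0$ gives $r_\sigma r_{\sigma'}\le r$ for $\sigma\ne\sigma'$.

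Choose $\sigma_{ij}(x_i,x_j)=-\sigma_{ji}(x_j,x_i)$ to maximize $r_\sigma$. Then $1-r_{\sigma_{ij}}\le13r$, since the maximum is at least $1/6$ when $r\le1/2$. The $\nu$-mean of $r$ is at most $\beta$. Consequently,

$$\text{outside an event of $\nu$-probability at most }40\beta,\ \ \sigma=(\sigma_{ij})\text{ is a pattern and }Z_\sigma\text{ occurs.} \tag{3.1}$$

Let $\nu_i$ be the law of $x_i$ under $\nu$. Let $e_{ij}:L^2(\nu_j)\to L^2(\nu_i)$ be the integral operator with kernel $1-\sigma_{ij}^2$. Introduce an independent duplicate $x_3'$ of $x_3$, and let $\sigma'$ be the array formed from $x_1,x_2,x_3'$.

With $\|\cdot\|_2$ the Hilbert–Schmidt norm, $\mathbb E_\nu[\chi(\sigma)\chi(\sigma')]=\|e_{13}e_{32}\|_2^2$. Also, $\sigma_{13}$ and $\sigma'_{23}$ are independent. Expanding $\Phi$, we obtain

$$\begin{aligned}\|e_{13}e_{32}-he_{12}\|_2^2={}&\tfrac12\mathbb E_\nu\Phi(\sigma,\sigma')-\mathrm{Cov}_\nu(\sigma_{13},\sigma_{23})+\mathbb E_\nu\chi(\sigma)\\&-2h\,\mathbb E_\nu[\chi(\sigma)(1-\sigma_{12}^2)]+h^2\,\mathbb E_\nu(1-\sigma_{12}^2).\end{aligned} \tag{3.2}$$

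Conditionally on $x_0,x_1,x_2$, Harris's inequality in $x_3$ yields

$$\mathbb P(Z_c\mid L_3)\,\mathbb P(Z_{c'}\mid L_3)\le\frac{\mathbb P(W_c)\mathbb P(W_{c'})}{\mathbb P(L_3)^2}\le\frac{\mathbb P(W_c\cap W_{c'})}{\mathbb P(L_3)^2}. \tag{3.3}$$

Since $\Phi\ge0$ on the relevant pairs, (3.1) and (3.3) show that (3.2) is at most $Q_3+C\beta$, with $C$ absolute. The same holds for $Q_1$ and $Q_2$. For an integer $C_0\ge3C+1$ it follows that $Q\ge\beta$. It also follows that the operators $K_{ij}=e_{ij}/h$, for which $K_{ji}=K_{ij}^*$, satisfy

$$\|K_{ij}\|_2\le h^{-1},\qquad\|K_{ij}K_{jl}-K_{il}\|_2\le h^{-2}Q^{1/2}\qquad(i,j,l\text{ distinct}).$$

Thus consecutive members of the sequence

$$K_{31}K_{13}K_{31},\quad K_{31}K_{12}K_{23}K_{31},\quad K_{32}K_{23}K_{31},\quad K_{32}K_{21},\quad K_{31}$$

differ by at most $h^{-4}Q^{1/2}$ in Hilbert–Schmidt norm. Hence, for the self-adjoint operator $\Pi=K_{13}K_{31}$, the trace norm of $\Pi^2-\Pi$ is at most $4h^{-5}Q^{1/2}$.

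Every real $\lambda$ lies within $2|\lambda^2-\lambda|$ of $\{0,1\}$. Therefore $\operatorname{tr}\Pi$ is within $8h^{-5}Q^{1/2}$ of an integer. By (3.1), $\operatorname{tr}\Pi=h^{-2}\mathbb E_\nu(1-\sigma_{31}^2)$ is within $40h^{-2}\beta$ of $1/h$. Since $\beta\le Q^{1/2}$, the estimate follows.

In Example 3.1 we have $\beta=0$, $h=1/z$ and $e_{13}e_{32}=he_{12}$. Given $x_1\in L_1$ and $x_2\in L_2$, the event $W_c$ says that a certain set of sites in row 3 contains an occupied site. These sets are disjoint for distinct $c$. Thus, for $c\ne c'$, the two ends of (3.3) have the same limit as $\varepsilon\to0$. As $\Phi(c,c)=0$, $Q_3$ tends to (3.2), which is zero. The same applies to $Q_1$ and $Q_2$. □

PROOF OF THEOREM 1.1, ASSUMING THEOREM 1.3. By the Davis–Putnam–Robinson–Matiyasevich theorem [see Davis (1973)], there is an integer polynomial $p(t,z_1,\dots,z_v)$ such that $t\in\mathcal H$ if and only if $p(t,\cdot)$ has a zero in positive integers.

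Take $v$ families of 28 events as above. Let $h_1,\dots,h_v$ be their parameters, let $H=h_1\cdots h_v$, and let $\bar Q$ be the sum of their quantities $Q$. Let $z_j$ be an integer nearest to $1/h_j$, so that $1\le z_j\le2/H$. Proposition 3.2 and the mean value theorem give fixed integers $C_1,e_0$ such that

$$|p(t,1/h_1,\dots,1/h_v)-p(t,z_1,\dots,z_v)|\le C_1(t/H)^{e_0}\bar Q^{1/2}.$$

If $t\notin\mathcal H$, then $|p(t,z_1,\dots,z_v)|\ge1$, and so

$$2p(t,1/h_1,\dots,1/h_v)^2+2C_1^2(t/H)^{2e_0}\bar Q-1\ge0. \tag{3.4}$$

If $t\in\mathcal H$, then copies of Example 3.1 make the left-hand side tend to $-1$.

The left-hand side is a rational function of the $q_R$. Its denominators are products of the $\mathbb P(L_i)$ and of the numerators of the $h_j$. Multiplying by a sufficiently high fixed power of the product of these quantities, we obtain a polynomial $G_t$ that vanishes whenever one of them does. Its coefficients lie in $\mathbb Z[t]$, and it is nonnegative on all admissible tuples if and only if $t\notin\mathcal H$.

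Choose $b\in\mathbb Z[t]$ with $b(t)>\|G_t\|$ for $t\ge1$, and take the form $\mathcal L_{G_t}+b(t)\mathcal K$. Finally, multiply it by the covariance of two further functions. This does not affect validity, and it makes the coefficients sum to zero. □

**4. Multilinear forms.** We now construct the forms of Theorem 1.3. The idea is to represent an event $A$ by the pair $f=\max(1_A,s)$, $g=s$, where $s$ indicates a rare independent event. When $f$ and $g$ lie in different expectations, $f$ behaves like $1_A$. When they lie in the same one, $fg=s$ and the event disappears. The difficulty is to show that arbitrary functions must imitate this behavior, however small their supports and however large the cube.

4.1. *Systems.* Put $r=\max(3,e+1)$ and $n=kr$. An *index* is an element $i=(a,j)$ of $[k]\times[r]$, and $a$ is its *type*. Distinct indices of the same type are *twins*. For a set $S$ of indices, $\bar S$ denotes its set of types.

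Let $\Sigma$ be the set of $2n$ symbols $f_i,g_i$, and put

$$P_i=\{f_i,g_i\},\qquad F_S=\{f_i:i\in S\}.$$

A subset of $\Sigma$ is *regular* if it contains $f_i$ whenever it contains $g_i$. A *block* is a regular set or a singleton $\{g_i\}$. We omit braces from singletons. A block *involves* $i$ if it meets $P_i$.

A *system* is a family of strictly positive increasing functions $X_B$ on a cube, one for each block, such that

$$X_{F_S}=\prod_{i\in S}X_{f_i},\qquad X_BX_{B'}\le X_{B\cup B'} \tag{4.1}$$

for all $S$ and all disjoint blocks $B,B'$ whose union is a block. Any $2n$ strictly positive increasing functions give a system, by taking products. The extra generality is needed in Section 5.

Write $\langle B\rangle=\mathbb E(X_B)$. A *term* is a product $\prod_{B\in\pi}\langle B\rangle$, where $\pi$ partitions $\Sigma$ into blocks.

If a block $U$ is a disjoint union of blocks $B$, then $\prod X_B\le X_U$: merge the regular blocks first, and then adjoin the $g_i$. By Harris's inequality, coarsening a partition therefore increases its term. Define

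$$T=\langle\Sigma\rangle,\qquad\Lambda=\prod_i\langle P_i\rangle,\qquad q(S)=\langle F_S\rangle\prod_{i\in S}\frac{\langle g_i\rangle}{\langle P_i\rangle}.$$

Every term lies between $\Lambda\prod_iq(i)$ and $T$.

Write each monomial of $q_{[k]}G$, in a fixed way, as $q_{R_1}\cdots q_{R_v}$ with $R_1=[k]$. Replace it by $\Lambda\prod_{j\le v}q(R_j\times\{j\})$, which is a term. Denote the resulting linear combination of terms by $\widehat G$. Then $|\widehat G|\le\|G\|T$.

4.2. *Tests.* A *test* is a family of disjoint blocks, called its *parts*, of one of the following kinds:

(a) a regular block $Y$, possibly empty, together with all $P_i$ such that $Y$ does not involve $i$;

(b) a singleton $g_j$, together with a regular block containing every $f_l$ but neither $g_i$ nor $g_j$, where $i,j$ are twins;

(c) two singletons $f_i,f_j$ whose types form a pair in $\mathcal I$, together with all $P_l$, $l\ne i,j$.

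The union $U$ of the parts of a test $\alpha$ is a regular block containing every $f_l$. Put

$$T_\alpha=\langle U\rangle\prod_{g_j\notin U}\langle g_j\rangle,\qquad\delta_\alpha=1-\frac{\prod_{B\in\alpha}\langle B\rangle}{\langle U\rangle}\ge0,\qquad\mathcal D=\sum_\alpha T_\alpha\delta_\alpha .$$

Each $T_\alpha\delta_\alpha$ is a difference of two terms. In particular, let

$$T_i=\langle\Sigma\setminus g_i\rangle\langle g_i\rangle,\qquad T_{ij}=\langle\Sigma\setminus\{g_i,g_j\}\rangle\langle g_i\rangle\langle g_j\rangle\le T_j.$$

Then, for twins $i,j$,

$$T-\Lambda,\qquad T_i-\Lambda q(i),\qquad T_i-T_{ij} \tag{4.2}$$

are summands of $\mathcal D$, with $T_\alpha$ equal to $T$, $T_i$ and $T_i$, respectively.

We record the linear relations imposed by the tests. Take a variable $y_B$ for each block, with $y_\varnothing=0$. Let $\equiv$ denote congruence modulo the span of the expressions $y_U-\sum_{B\in\alpha}y_B$. Comparing the tests (a) for $Y$ and $Y\cup P_i$ gives

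$$y_{Y\cup P_i}\equiv y_Y+y_{P_i}\qquad(Y\text{ regular and not involving }i). \tag{4.3}$$

Put $\hat y_S=y_{F_S}+\sum_{i\in S}(y_{g_i}-y_{P_i})$. By (4.3), the tests (b) say that $\hat y_S\equiv\hat y_{S\setminus j}$ when $j\in S$ has a twin in $S$. Together with the tests (c), this gives

$$\hat y_S\equiv\hat y_{S'}\ \text{ if }\bar S=\bar S',\qquad\hat y_{\{i,j\}}\equiv\hat y_i+\hat y_j\ \text{ if the types of }i,j\text{ form a pair in }\mathcal I. \tag{4.4}$$

PROPOSITION 4.1. *There are integers $K\ge2$ and $C_*\ge1$, depending only on $k$ and $e$, with the following property. Let $G$ be a real polynomial of degree at most $e$, with $\|G\|\le1$, that is nonnegative on admissible tuples. Then, for every system and every $\tau>0$,*

$$\widehat G+C_*\tau^{-K}\mathcal D+C_*\tau T\ge0 .$$

We prove this in Section 5. To obtain a form from it, we let further functions play the part of $\tau$.

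PROOF OF THEOREM 1.3. Repeat the construction of systems and tests on new symbols, with one type and $K+1$ indices. Mark the resulting quantities by primes, and define the forms

$$\mathcal A_0=T',\qquad\mathcal A_1=\Lambda'\prod_{i\le K}q'(i),\qquad\mathcal A_2=\Lambda'\prod_{i\le K+1}q'(i)+\mathcal D'.$$

We claim that, for strictly positive increasing functions,

$$\mathcal A_1^{K+1}\le2^{K(K+1)}\mathcal A_0\mathcal A_2^K. \tag{4.5}$$

If $\mathcal D'\ge T'/2$, this follows from $\mathcal A_1\le\mathcal A_0\le2\mathcal A_2$. Otherwise $\Lambda'\ge T'/2$, and so $q=\max_iq'(i)\le2$. By (4.2), $\Lambda'q'(i)\le\Lambda'q'(j)+\mathcal D'$ for all $i,j$. Hence either $\mathcal D'\ge\Lambda'q/2$ or all $q'(j)\ge q/2$. In both cases $\mathcal A_2\ge\Lambda'(q/2)^{K+1}$. Since $\mathcal A_1\le\Lambda'q^K$ and $\mathcal A_0\ge\Lambda'$, (4.5) follows.

Define

$$\mathcal L_G=\mathcal A_1\widehat G,\qquad\mathcal K=C_*\big(2^{K(K+1)}\mathcal A_0\mathcal D+\mathcal A_2T\big).$$

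These are integer forms of order $2n+2K+2$. If $G\ge0$ on admissible tuples, apply Proposition 4.1 to $G/b$ with $\tau=\mathcal A_2/\mathcal A_1$. By (4.5) and Lemma 2.1, $\mathcal L_G+b\mathcal K$ is valid.

Conversely, suppose that $G<0$ at an admissible tuple. After replacing any empty event by a sufficiently rare increasing event on new coordinates, we may assume that $q_{[k]}>0$. Let the $s_i$ indicate increasing events of probability $\varepsilon$ on disjoint sets of new coordinates. For $i$ of type $a$, put $g_i=s_i$ and $f_i=\max(1_{A_a},s_i)$.

For a regular block $B=F_S\cup\bigcup_{j\in W}P_j$, with $S\cap W=\varnothing$, we have $\varepsilon^{-|W|}\langle B\rangle\to q_{\bar S}$ as $\varepsilon\to0$, where $q_\varnothing=1$. Therefore

$$\varepsilon^{-n}(\widehat G,\mathcal D,T)\to(q_{[k]}G,\,0,\,1).$$

Treat the primed symbols in the same way, using one event of probability $\tau$. Then $\varepsilon^{-K-1}(\mathcal A_0,\mathcal A_1,\mathcal A_2)\to(1,\tau^K,\tau^{K+1})$. The rescaled value of $\mathcal L_G+b\mathcal K$ tends to $\tau^K(q_{[k]}G+bC_*\tau)$, which is negative for small $\tau$. □

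**5. Induction on the dimension.** We prove Proposition 4.1 by showing that a minimal counterexample has bounded dimension and is close to an admissible tuple. The reduction of dimension by mean-preserving random steps is in the spirit of the localization methods of Lovász and Simonovits (1993) and Eldan (2013).

Throughout this section, $C$ and the constants in $O(\cdot)$ depend only on $k$ and $e$. Since $|\widehat G|\le T$, we may assume that $\tau$ is smaller than any prescribed constant of this kind. Let $N$ be the number of blocks, and put

$$M=\tau^{-n-1},\qquad D=\lceil M^{256N}\rceil,\qquad\Delta=D^{-20}.$$

Let $\varepsilon_d=d^{-1-1/(32N)}$ for $d>D$, and $\varepsilon_d=0$ otherwise. Then $\sum_d\varepsilon_d\le\tau$. With $\phi(x)=x/(1+x)$, define

$$\Psi=\widehat G+2M\sum_\alpha T_\alpha\,\phi(\delta_\alpha/\Delta).$$

We shall prove that every system on $\{-1,1\}^d$ satisfies

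$$\Psi\ge-(4\tau+\varepsilon_1+\dots+\varepsilon_d)\,T. \tag{5.1}$$

This suffices, because $\phi(x)\le x$ and $2M/\Delta\le\tau^{-K}$ for a fixed $K$.

For the rest of the section, *fix a system violating (5.1) with $d$ as small as possible.* In particular, $\widehat G<-4\tau T$.

LEMMA 5.1. *Every term is at least $T/M$, and $\delta_\alpha<\Delta$ for every test.*

PROOF. A test with $T_\alpha\ge T/M$ must have $\delta_\alpha<\Delta$, for otherwise $\Psi\ge0$. We apply this to the tests in (4.2).

First, $\Lambda\ge T/2$. Next, some term occurring in $\widehat G$ exceeds $4\tau T$. For each $i=(a,1)$, its partition has $g_i$ as a singleton, so $T_i>4\tau T$. For a twin $j$ of $i$ we obtain $T_j\ge T_{ij}\ge T_i/2$. Thus $\Lambda q(j)\ge T_j/2\ge\tau T$ for every index $j$.

Every term is therefore at least $\tau^n\Lambda\ge T/M$. This applies in particular to each $T_\alpha$. □

Write $\mathbb E_B(H)=\mathbb E(X_BH)/\langle B\rangle$. Any disjoint blocks can be completed by singletons to a partition of $\Sigma$. Hence Lemma 5.1 and Harris's inequality give

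$$\mathbb E_B(H)\le M\,\mathbb E_\Sigma(H),\qquad\mathbb E(X_BX_{B'})\le M\langle B\rangle\langle B'\rangle \tag{5.2}$$

for nonnegative increasing $H$ and disjoint blocks $B,B'$.

5.1. *Steps.* A *step* is a random system on a cube of dimension less than $d$, whose means are $(1+\zeta_B)\langle B\rangle$, where $|\zeta_B|\le3$ and $\mathbf E\zeta_B=0$. Here $\mathbf E$ is the expectation over the choice of system. Quantities belonging to the new system carry a superscript $\circ$. Put

$$\kappa=\max_{B\cap B'=\varnothing}\mathbf E|\zeta_B\zeta_{B'}|,\qquad\gamma=\max_j\mathbf E\zeta_{g_j}^2 .$$

For a test $\alpha$ with union $U$, put

$$\Gamma_\alpha=\mathbf E\prod_{B\in\alpha}(1+\zeta_B)-1,\qquad\psi_\alpha=\phi(\delta_\alpha^\circ/\Delta)-\phi(\delta_\alpha/\Delta),\qquad V_\alpha=\mathbf E[(1+\zeta_U)\psi_\alpha^2].$$

LEMMA 5.2. *There are numbers $a_\alpha\in[1/4,2M]$ such that every step satisfies*

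$$\varepsilon_d+\sum_\alpha\big(a_\alpha\Gamma_\alpha/\Delta+V_\alpha\big)<CM\big(\kappa+\min\{\gamma,\kappa/\Delta\}\big). \tag{5.3}$$

PROOF. Since $\mathbf ET^\circ=T$, the minimality of $d$ gives $\mathbf E\Psi^\circ-\Psi>\varepsilon_dT$. Expanding each term gives $\mathbf E\widehat G^\circ-\widehat G\le C\kappa T$.

Fix $\alpha$, and let $\widetilde{\mathbf E}$ be the expectation weighted by $1+\zeta_U$. Put

$$x=\delta_\alpha/\Delta,\qquad\xi=(\delta_\alpha^\circ-\delta_\alpha)/\Delta,\qquad\omega=\prod_{g_j\notin U}(1+\zeta_{g_j}).$$

Then $T_\alpha^\circ=T_\alpha(1+\zeta_U)\omega$, and

$$(1+\zeta_U)\,\Delta\,\xi=(1-\delta_\alpha)\Big(1+\zeta_U-\prod_{B\in\alpha}(1+\zeta_B)\Big). \tag{5.4}$$

In particular, $\widetilde{\mathbf E}\xi=-(1-\delta_\alpha)\Gamma_\alpha/\Delta$. Direct calculation gives $\psi_\alpha=\phi'(x)\xi-(1+x+\xi)\psi_\alpha^2$, and $x+\xi\ge0$. Therefore

$$\widetilde{\mathbf E}[\omega\phi(x+\xi)]-\phi(x)\le|\widetilde{\mathbf E}\omega-1|-\phi'(x)(1-\delta_\alpha)\frac{\Gamma_\alpha}\Delta-V_\alpha+\widetilde{\mathbf E}[(\omega-1)\psi_\alpha].$$

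The first summand on the right is at most $C\kappa$. The last is at most $V_\alpha/2+C\gamma$. It is also at most $C\kappa/\Delta$, by (5.4) and $|\psi_\alpha|\le|\xi|$, because the $g_j$ occurring in $\omega$ lie outside $U$.

Multiply by $2MT_\alpha/T\in[2,2M]$ and sum over $\alpha$. This gives (5.3), with $a_\alpha=2M(T_\alpha/T)\phi'(x)(1-\delta_\alpha)$. □

5.2. *Fixing one coordinate.* Put $u_B(l)=\mathbb E_B(x_l)\in[0,1)$ and $u(l)=\max_Bu_B(l)$. We write $\|\cdot\|$ for the Euclidean norm with respect to $l$.

LEMMA 5.3. *At every coordinate $l$,*

$$u_Bu_{B'}\le CM^2\Delta\,u^2\qquad\text{for any two parts }B,B'\text{ of a test}, \tag{5.5}$$

$$u_\Sigma+\sum_ju_{P_j}\le CM\Delta^{1/2}u. \tag{5.6}$$

*Moreover, $\|u\|\le CM$.*

PROOF. Fix $l$. Choose $i$ to maximize $\max(u_{P_i},u_{g_i})$, and let $s$ be the largest $u_B$ over blocks not involving $i$.

We define a step with two equally likely outcomes, $+$ and $-$. If $g_i\notin B$, replace $X_B$ by its restrictions $X_B^+$ and $X_B^-$. If $g_i\in B$, replace it by

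$$(1-\lambda)X_B^+\qquad\text{and}\qquad X_B^-+\lambda X_B^+,$$

respectively. Both outcomes satisfy (4.1), because $X_{B'}^-\le X_{B'}^+$ for every block $B'$.

We have $\zeta_B=\pm z_B$, where $1+z_B=(1-\lambda)(1+u_B)$ if $g_i\in B$, and $z_B=u_B$ otherwise. Choose $\lambda\in[0,1/2]$ so that

$$z_{g_i}=\min(u_{g_i},4s).$$

Put $z=\max_B|z_B|\ge s$. If two disjoint blocks both involve $i$, one of them is $g_i$. Hence $\kappa,\gamma\le4sz$.

Let $\delta_\alpha^+$ be the value of $\delta_\alpha$ in the outcome $+$. It does not depend on $\lambda$. When $\lambda=0$ we have $\Gamma_\alpha\ge0$, so (5.4) gives $\widetilde{\mathbf E}\delta_\alpha^\circ\le\delta_\alpha$. Thus $\delta_\alpha^+\le2\delta_\alpha<2\Delta$. With $\theta=\max_\alpha|\delta_\alpha^+-\delta_\alpha|$, it follows that

$$\sum_\alpha V_\alpha\ge\theta^2/(C\Delta^2).$$

It also follows that the numbers $w_B=\log(1+z_B)$ satisfy every congruence of Section 4.2 with error $O(\theta)$. Since $z_B\in[-1/2,1]$, the numbers $w_B$ and $z_B$ have the same sign and agree within a factor of 2; also $w_B\le z_B$. We draw two conclusions.

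First, by (4.3) and (4.4), with $i$ exchanged for a twin, each $y_B$ is congruent to a combination of $y_{P_i}$, $y_{g_i}$ and variables of blocks not involving $i$. Hence

$$z\le C(|z_{P_i}|+s+\theta). \tag{5.7}$$

Second, let $B\ni g_i$ be regular and let $j$ be a twin of $i$. Then $y_B\equiv y_{B\setminus P_i}+y_{g_i}+y_{\{f_i,f_j\}}-y_{f_j}$, so that $z_B\ge z_{g_i}/2-s-C\theta$. Consequently,

$$\lambda>0\quad\text{implies}\quad z_B\ge s-C\theta\ \text{ for all regular }B\ni g_i. \tag{5.8}$$

Now $\Gamma_\alpha$ is the sum of the products $\prod z_B$ over nonempty subfamilies of $\alpha$ of even size. A negative factor can come only from a regular part containing $g_i$. By (5.8) such a factor is at least $-C\theta$, and the other factors then lie in $[0,s]$. Each product is therefore at least $-C\theta s$. For any two parts $B,B'$ of a test, (5.3) now gives

$$\frac{(z_Bz_{B'})_+}{4\Delta}+\frac{\theta^2}{C\Delta^2}<CMsz+\frac{CM\theta s}\Delta .$$

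Thus $s>0$. Absorbing the last summand by the arithmetic–geometric mean inequality, we obtain

$$z_Bz_{B'}\le CM^2\Delta\,sz,\qquad\theta\le CM\Delta\,z. \tag{5.9}$$

We claim that $z_{P_i}\le CM^2\Delta z$. If $s$ is attained by a regular block, this follows from (5.9) and a test (a). If it is attained by $g_j$, choose a twin $j'\ne i$ of $j$, which is possible because $r\ge3$. Put $Y=\Sigma\setminus\{g_j,g_{j'}\}$. A test (b) gives $z_Y\le CM^2\Delta z$, and (4.3) gives $w_{P_i}\le w_Y+C\theta$. This proves the claim.

If $\lambda>0$, the claim and (5.7)–(5.9) give $z\le CM^2\Delta z$, which is impossible. Hence $\lambda=0$ and $z_B=u_B$, so (5.9) proves (5.5).

Let $j\ne i$. By the choice of $i$, either $u_{P_j}\le u_{P_i}\le CM^2\Delta u$, or $u_{P_j}\le u_{g_i}$. In the second case take a twin $i'\ne j$ of $i$, and put $Y=\Sigma\setminus\{g_i,g_{i'}\}$. By (4.3), a test (b) and (5.9),

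$$u_{P_j}^2\le u_{g_i}(2u_Y+C\theta)\le CM^2\Delta\,u^2.$$

Since $y_\Sigma\equiv\sum_jy_{P_j}$, (5.6) follows.

Finally, fix $B$ and let $H(x)=\sum_lu_B(l)x_l$, with positive and negative parts $H_\pm$. As $H_-$ is decreasing, $\mathbb E_\Sigma(H_-)\le\mathbb E(H_-)\le\|u_B\|$. By (5.2),

$$\|u_B\|^2=\mathbb E_B(H)\le M\,\mathbb E_\Sigma(H_+)\le M\|u_B\|\,(\|u_\Sigma\|+1).$$

With (5.6), this gives $\|u\|\le CM+CM^2\Delta^{1/2}\|u\|$. Hence $\|u\|\le CM$. □

5.3. *Identifying two coordinates.* The estimate (5.11) below is a two-function variant of the inequality of Chang (2002).

LEMMA 5.4. *We have $d\le D$.*

PROOF. Suppose that $d>D$, and put $\eta=d^{-1/(8N)}$. At least half of the coordinates satisfy $u(l)\le CMd^{-1/2}$. Cover $[0,1]$ by $[0,d^{-100}]$ and $O(\eta^{-1}\log d)$ intervals whose endpoints have ratio $1+\eta$. Classify these coordinates by the intervals containing the $N$ numbers $u_B(l)$.

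Some class consists of a coordinate $l$ and a set $J$ of at least $d^{3/4}$ others. Writing $u_B=u_B(l)$, we have

$$|u_B(l')-u_B|\le\eta u_B+d^{-100}\qquad(l'\in J). \tag{5.10}$$

Put $b_B(l')=\mathbb E_B(x_lx_{l'})=\mathbb E(x_{l'}\partial_lX_B)/\langle B\rangle$, so that $|b_B(l')|\le u_B$. We shall show that, for disjoint blocks $B,B'$ and every index $j$,

$$\frac1{|J|}\sum_{l'\in J}|b_B(l')b_{B'}(l')|\le d^{-1/3}u_Bu_{B'}+d^{-100}, \tag{5.11}$$

$$\frac1{|J|}\sum_{l'\in J}|b_{g_j}(l')|\le CM^3(d^{-1/3}+\Delta^{1/2})\,d^{-1/2}. \tag{5.12}$$

For (5.11) we may assume that $u_Bu_{B'}>d^{-100}$. Let $\rho$ be the probability measure on pairs $(x,x')$ with density proportional to $\partial_lX_B(x)\,\partial_lX_{B'}(x')$. Under $\rho$, the mean of $x_{l'}x'_{l'}$ is $b_B(l')b_{B'}(l')/(u_Bu_{B'})$. Let $\sigma_{l'}$ be its sign.

Since $\partial_lX\le(X^++X^-)/2$ for nonnegative $X$, (2.3) and (5.2) give

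$$\mathbb E_\rho\prod_{l'\in J}\big(1+|J|^{-1/2}\sigma_{l'}x_{l'}x'_{l'}\big)\le\frac M{u_Bu_{B'}}\le d^{101}.$$

By Jensen's inequality and the bound $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$|J|^{-1/2}\sum_{l'\in J}\frac{|b_B(l')b_{B'}(l')|}{u_Bu_{B'}}\le1+101\log d .$$

Since $|J|\ge d^{3/4}$, this proves (5.11).

For (5.12), let $I\subseteq J$, $S=\sum_{l'\in I}x_{l'}$ and $v=d^{-1/3}|J|$. Then

$$\Big|\sum_{l'\in I}b_{g_j}(l')\Big|\le u_{g_j}v+\mathbb E_{g_j}(S-v)_++\mathbb E_{g_j}(-S-v)_+ .$$

Hoeffding's inequality gives $\mathbb E(\pm S-v)_+\le d^{-100}$. By Harris's inequality, the last summand is therefore at most $d^{-100}$. Since $S-(S-v)_+$ is increasing, (5.2) and Harris's inequality bound the middle summand by

$$M\,\mathbb E_\Sigma(S-v)_+\le M\Big(d^{-100}+\sum_{l'\in I}u_\Sigma(l')\Big).$$

By (5.6), $u_\Sigma(l')\le CM^2\Delta^{1/2}d^{-1/2}$ on $J$. Taking for $I$ the sets on which $b_{g_j}$ is positive and negative, we obtain (5.12).

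By Markov's inequality, some $l'\in J$ satisfies all the bounds in (5.11) and (5.12) without the averaging, up to a factor $C$. Consider the following step. With probability $1/2$, identify $x_l$ with $x_{l'}$. With probability $1/4$ each, fix $(x_l,x_{l'})$ at $(1,-1)$ or at $(-1,1)$. The corresponding values of $\zeta_B$ are

$$b_B(l')\qquad\text{and}\qquad\pm(u_B-u_B(l'))-b_B(l'),$$

and their mean is zero. By (5.10) and (5.11), in each outcome and for disjoint $B,B'$,

$$|\zeta_B\zeta_{B'}|\le C(\eta\,u_Bu_{B'}+d^{-100}).$$

Using also (5.5), (5.12) and $\Delta\ge d^{-20}$, we find that

$$\kappa\le CM^2\eta/d,\qquad|\Gamma_\alpha|\le CM^4\Delta\eta/d,\qquad\gamma\le CM^6(\eta+\Delta)/d .$$

As $\min(\eta+\Delta,\eta/\Delta)\le2\eta^{1/2}$, (5.3) gives $\varepsilon_d\le CM^7\eta^{1/2}/d$. But $\varepsilon_d=\eta^{1/4}/d$ and $\eta^{-1/4}\ge M^8$, a contradiction. □

5.4. *Recovering the events.* It remains to rule out a counterexample of dimension at most $D$.

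PROOF OF PROPOSITION 4.1. By Lemma 5.1, the numbers $y_B=\log\langle B\rangle$ satisfy (4.3) and (4.4) with error $O(\Delta)$. For these numbers $\hat y_S=\log q(S)$. Also, $q(S)\le T/\Lambda\le2$. Define

$$\hat f_i=X_{f_i}\langle g_i\rangle/\langle P_i\rangle,\qquad\hat P_i=X_{P_i}/\langle P_i\rangle,\qquad\tilde f_i=\min(\hat f_i,1).$$

Then $\mathbb E\prod_{i\in S}\hat f_i=q(S)$. By (4.1) and Harris's inequality, $\mathbb E(\hat f_iH)\le\mathbb E(\hat P_iH)$ for every nonnegative increasing $H$. By (2.1) and Lemmas 5.3 and 5.4,

$$\mathbb E|\hat P_i-1|\le D^{1/2}\|u_{P_i}\|\le CM^2(D\Delta)^{1/2}\le D^{-9}.$$

Let $i\in S$ and $F=\prod_{j\in S\setminus i}\hat f_j$. Taking $H=F\,1_{\{\hat f_i>1\}}$, we obtain

$$\mathbb E[(\hat f_i-1)_+F]\le\mathbb E[(\hat P_i-1)_+F]\le\mathbb E(\hat P_i-1)_+\,\mathbb E(F)+\mathrm{Cov}(\hat P_i,F).$$

The second inequality holds because $\min(\hat P_i,1)$ is increasing. The covariance is $O(\Delta)$ by (4.1) and (4.3). Summing over $i\in S$, we conclude that

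$$\mathbb E\prod_{i\in S}\tilde f_i=q(S)+O(D^{-9}). \tag{5.13}$$

For twins $i,j$, (4.4) and (5.13) give

$$\mathbb E\min(\tilde f_i,1-\tilde f_i)\le\mathbb E\big[\tilde f_i(1-\tilde f_j)+\tilde f_j(1-\tilde f_i)\big]=O(D^{-9}).$$

Hence the increasing events $A_a=\{\tilde f_{(a,1)}\ge1/2\}$ satisfy

$$\mathbb P\Big(\bigcap_{a\in\bar S}A_a\Big)=q(S)+O(D^{-9})$$

for every $S$. By (4.4), $\mathrm{Cov}(1_{A_a},1_{A_b})\le D^{-8}$ when $\{a,b\}\in\mathcal I$. For such a pair and each coordinate $l$, (2.2) shows that one of $\mathbb E(x_l1_{A_a})$ and $\mathbb E(x_l1_{A_b})$ is at most $D^{-4}$.

For each $a$, average $1_{A_a}$ over all coordinates $l$ with $\mathbb E(x_l1_{A_a})\le D^{-4}$, and round the result at $1/2$. By (2.1), this changes $A_a$ on a set of probability at most $2D^{-3}$. The new events form an admissible tuple, so $q_{[k]}G$ is nonnegative at them.

It follows that $\widehat G\ge-CD^{-3}T$, contradicting $\widehat G<-4\tau T$. This proves (5.1), and with it the proposition. □

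**6. Applications.** In this section, $m$ and the forms $\mathcal P_t$ are those given by Theorem 1.1 for a nonrecursive set $\mathcal H$.

6.1. *Test lattices.* The test in Remark 2.4 of Richards (2004) examines a candidate inequality on the two-point chain. For general forms, no computable enlargement of the family of test lattices suffices.

COROLLARY 6.1. *For invalid integer forms of order $m$, the size of the smallest lattice carrying a counterexample is not bounded by any computable function of the coefficients. In particular, for each $v$ there is an invalid form of order $m$ with no counterexample on a distributive lattice of at most $v$ elements.*

PROOF. On a fixed lattice, nonnegativity for all MTP$_2$ measures and all nonnegative increasing functions is a first-order statement over the reals. It is therefore decidable [Tarski (1951)]. A computable bound would thus make validity decidable. □

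6.2. *Joint laws of increasing events.* Kahn (2022) calls a law on $\{0,1\}^m$ *FUI* if it is an increasing image of finitely many independent bits, and *UI* if it is a limit of such laws. Gladkov (2023) proved that the finitely many inequalities expressing positive association do not characterize the UI laws. In fact, no finite list of polynomial inequalities does.

COROLLARY 6.2. *Neither the FUI laws nor the UI laws on $\{0,1\}^m$ form a semialgebraic set. There is no $d$ such that every FUI law on $\{0,1\}^m$ is an increasing image of $d$ independent bits, even with arbitrary biases.*

PROOF. By Lemma 2.1, a form is valid exactly when it is nonnegative at the coordinate functions under every FUI law, or equivalently every UI law. If either set were semialgebraic, then so would be $\{t\in\mathbb R:\mathcal P_t\text{ is valid}\}$, by quantifier elimination. Then $\mathcal H$ would be finite or cofinite, which it is not. The last assertion follows because the increasing images of $d$ independent bits form a semialgebraic set. □

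6.3. *Methods of proof.* Finally, no effective system of rules generates exactly the valid inequalities.

COROLLARY 6.3. *The valid integer forms of order $m$ are not recursively enumerable. If ZFC is consistent, then some valid integer form of order $m$ cannot be proved valid in ZFC.*

PROOF. An invalid form fails for increasing events on some cube, and this can be verified by a finite calculation. The invalid forms are therefore recursively enumerable, so the valid forms are not. If ZFC is consistent, the forms that it proves valid are a recursively enumerable subset of the valid forms, and hence a proper subset. □

**7. Remarks on symmetric forms and low orders.** Theorem 1.1 says nothing about the truth of (1.2) or of Sahi's conjecture. The order $m$ produced by the proof is very large, and we have not estimated it. Validity is decidable in order 2, where the valid forms are the nonnegative combinations of $\mathrm{Cov}(f_1,f_2)$ and $\mathbb E(f_1)\mathbb E(f_2)$. We do not know whether it is decidable in order 3.

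In the inequalities of Richards and Sahi, $c_\pi$ depends only on the block sizes of $\pi$. Our forms assign different roles to their arguments. Symmetrization preserves validity but need not preserve invalidity, so the decision problem for symmetric forms is not settled here.
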